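# PENALIZATION VERSUS PAIRWISE COMPARISONS: THE BEST ORACLE FACTOR OF A CONTRAST IN $L^p$ REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of one function among $M$ fixed candidates, in regression with bounded responses and known design distribution. Pairwise comparison rules, of Goldenshluger-Lepski type, satisfy $L^p$ oracle inequalities with any leading factor larger than 3. We ask how well a penalized empirical contrast can do, when contrast and penalty are arbitrary and may depend on the whole list. In the worst case over lists and distributions, the best factor is of order $\ln M$ for $p\in\{1,\infty\}$, and equals $(\ln M)^{|1/2-1/p|+o(1)}$ for fixed $1<p<\infty$. It is therefore bounded only for $p=2$. The lower bounds use binary responses. The upper bounds rest on a duality between contrasts and electrical flows in directed graphs. We also give a non-nested collection of $M$ warped projection estimators for which the Goldenshluger-Lepski method has factor 3, while any criterion computed from each estimator separately has factor at least $M^{|1/2-1/p|}/2$.

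**Keywords:** Model selection. Minimum contrast. Goldenshluger-Lepski method. Warped bases. Electrical flows.

**AMS Subject Classification:** 62G05, 62G08.

## 1. Introduction

**1.1. Statistical framework.** We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=f(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\,|\,X_i]=0,\qquad |Y_i|\le1. \tag{1}$$
The noise need not be independent of the design. The $X_i$ have a positive density $g$ on an interval, and their c.d.f. $G$ is known. As in [13] and [7], we set $U_i=G(X_i)$ and $h=f\circ G^{-1}$. The $L^p(g)$ distance from $t\circ G$ to $f$ is then $\|t-h\|_p$, the norm being that of $L^p([0;1])$.

A *list* is a family of distinct elements $t_1,\dots,t_M$ of $L^\infty([0;1])$, for instance estimators built from another sample. A *penalization rule* is
$$\hat\jmath=\arg\min_j\ \mathrm{crit}(j),\qquad \mathrm{crit}(j)=\frac1n\sum_{i=1}^n\gamma_{n,j}(U_i,Y_i)+\mathrm{pen}_n(j), \tag{2}$$
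where ties go to the smallest index. The real measurable functions $\gamma_{n,j}$ and the numbers $\mathrm{pen}_n(j)$ may depend on $n$, on $p$ and on the whole list. Random penalties that are empirical means are covered too. A rule *has factor* $\kappa$ if, for every distribution satisfying (1) and every $\eta>0$,
$$\mathbb P\Big(\|t_{\hat\jmath}-h\|_p\le\kappa\min_j\|t_j-h\|_p+\eta\Big)\xrightarrow[n\to\infty]{}1. \tag{3}$$
We denote by $\kappa_p(M)$ the infimum of the $\kappa$ such that every list of at most $M$ functions admits a penalization rule with factor $\kappa$. Our aim is to find how $\kappa_p(M)$ grows with $M$.

**1.2. Motivation.** Adaptive estimation relies on two families of selection rules. Penalized contrasts, whose general theory is due to Barron, Birgé and Massart (1999) [4], are used mainly for quadratic, Hellinger and Kullback losses. Other norms are treated by comparing candidates two by two: see Yatracos (1985) [19] and Devroye and Lugosi (2001) [8] for $L^1$, Goldenshluger (2009) [9] for arbitrary lists in $L^p$, and Goldenshluger and Lepski (2011) [10] for kernel estimators ("GL method" below).

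Chagny [7] proved that penalization and the GL method satisfy oracle inequalities of the same form in warped bases regression under quadratic loss. She suggested comparing them in other problems. For other losses, the basic question is whether comparisons are necessary, or whether a suitable contrast has simply not been found.

Lacour, Massart and Rivoirard (2025) [14] obtain model selection for $\ell_p$ losses in a sequence model, by comparison to overfitting rather than by an empirical contrast. The negative results we know of concern one contrast, such as the likelihood (Birgé (2006) [5], Aiyer *et al.* (2026) [1]), or one shape of penalty (Arlot (2008) [2]). We know of no earlier lower bound for all rules (2). Nor do we know of a rule (2) whose factor is polylogarithmic in $M$ for arbitrary lists when $p\ne2$.

**1.3. Selection strategy.** We prove that
$$\kappa_1(M)\asymp\kappa_\infty(M)\asymp\ln M,\qquad \kappa_p(M)=(\ln M)^{|1/2-1/p|+o(1)}\quad(1<p<\infty\text{ fixed}).$$
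Our contrasts solve a system of convex inequalities attached to the list. The dual of this system is a weighted directed graph on the candidates, so the existence of a good contrast reduces to a bound on the transfer current matrix of such graphs.

For undirected graphs, bounds of this kind are known as localization of electrical flows. Schild, Rao and Srivastava (2018) [17] obtained the order $\ln^2M$, and Gurel-Gurevich, Nachmias and Sachdeva (2026) [11] the order $\ln M$. Lemma 5 is a directed version of the latter result, and we do not claim its entropy dissipation argument as new.

Interpolating that bound with $p=2$ would give twice the right exponent. The right one comes from a stopping argument in the manner of John and Nirenberg [12]. It is related to the passage from gradient estimates to Riesz transform bounds in [3], but needs neither volume doubling nor reversibility.

**1.4. Organization of the paper.** Section 2 treats general norms. Section 3 contains the main result, for $L^p$ norms. Section 4 gives an example in which the candidates are projection estimators computed from the same sample. Section 5 contains the proofs. Throughout, $M\ge3$ and $\theta=|1/2-1/p|$.

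## 2. Case of a general norm

**2.1. Assumption on the norm.** Let $\|\cdot\|$ be a norm on $L^\infty([0;1])$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2([0;1])$. We assume:

- $[\mathcal P]$ There are $\rho\in(0;1]$ and a finite set $\Psi$ of bounded functions such that $|\langle z,\psi\rangle|\le\|z\|$ for all $z$ and all $\psi\in\Psi$, and $\max_{\psi\in\Psi}|\langle t_j-t_k,\psi\rangle|\ge\rho\|t_j-t_k\|$ for all $j,k$.

One function $\psi$ per pair of candidates is enough. The assumption holds in $L^p$ with $\rho=1$ if $p<\infty$, and with any $\rho<1$ if $p=\infty$.

**2.2. Selection rules.** Equip $\mathbb R^\Psi$ with the maximum norm $|\cdot|$, and set
$$a(z)=(\langle z,\psi\rangle)_{\psi},\qquad \hat a=\Big(\frac1n\sum_{i=1}^nY_i\psi(U_i)\Big)_{\psi},\qquad \Delta_n=|\hat a-a(h)|.$$
We look for affine functions $\ell_j(a)=c_j-b_j\cdot a$ such that, for all $j\ne k$,
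$$\ell_j(a(t_k))-\ell_k(a(t_k))\ \ge\ 1+\frac{|a(t_j)-a(t_k)|}{17\ln M}\sum_{\psi}|b_j(\psi)-b_k(\psi)|. \tag{4}$$
This is a linear program, of size polynomial in $M$ and $|\Psi|$, which does not involve the data. We then define
$$\hat\jmath^{(1)}=\arg\min_j\ell_j(\hat a),\qquad \hat\jmath^{(2)}=\arg\min_j|\hat a-a(t_j)|.$$
The first rule is of the form (2), with contrast $-y\sum_\psi b_j(\psi)\psi(u)$ and penalty $c_j$. The second is the comparison rule of [9], a counterpart of the GL method for fixed lists.

**2.3. Oracle inequality.**

**Theorem 1.** *Under $[\mathcal P]$, the system (4) has a solution. For any solution, any $n$ and any sample,*
$$\|t_{\hat\jmath^{(i)}}-h\|\le\Big(1+\frac{k_i}{\rho}\Big)\min_j\|t_j-h\|+\frac{k_i}{\rho}\Delta_n,\qquad i=1,2,$$
*where $k_1=17\ln M$ and $k_2=2$.*

The inequality for $i=2$ is the classical one [8, 9], recalled for comparison. The two rules use the same statistics, and the penalization rule combines them linearly. For the $L^1$ norm, with $\psi=\mathrm{sign}(t_j-t_k)$, $j<k$, Hoeffding's lemma gives $\mathbb E\Delta_n\le2\sqrt{\ln(M)/n}$.

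## 3. Case of the $L^p$ norms

**3.1. The selection rule.** Divide $[0;1]$ into $d$ equal intervals, and let $\bar z$ be the function obtained by averaging $z$ on each of them. The warped contrast of [7] is
$$\gamma_n(t)=\|t\|_2^2-\frac2n\sum_{i=1}^nY_it(U_i).$$
Its minimizer over the corresponding step functions is
$$\hat h=\sum_{I}\Big(\frac dn\sum_{i=1}^nY_i\mathbf 1_I(U_i)\Big)\mathbf 1_I. \tag{5}$$
For $1<p<\infty$, we choose $d$ so that $\|\bar t_j-\bar t_k\|_p\ge\|t_j-t_k\|_p/2$ for all $j,k$. We select $\hat\jmath=\arg\min_j\ell_j(\hat h)$, for suitable affine functions $\ell_j$. Since $\hat h$ is an empirical mean, this is a penalization rule.

**3.2. Main results.**

**Theorem 2.** *(i) Let $1<p<\infty$ and $\delta>0$. There is a constant $C_{p,\delta}$ such that, for every list, the $\ell_j$ can be chosen so that, for any $n$ and any sample,*
$$\|t_{\hat\jmath}-h\|_p\le C_{p,\delta}(\ln M)^{\theta+\delta}\Big(\min_j\|t_j-h\|_p+\|\hat h-\bar h\|_p\Big).$$

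*(ii) For a numerical constant $c>0$,*
$$c\ln M\le\kappa_p(M)\le1+17\ln M\qquad(p=1\text{ or }p=\infty),$$
$$c(\ln M)^{\theta}\le\kappa_p(M)\le C_{p,\delta}(\ln M)^{\theta+\delta}\qquad(1<p<\infty,\ \delta>0).$$

*(iii) The bounds in (ii) remain true if (3) is replaced by $\limsup_n\mathbb E\|t_{\hat\jmath}-h\|_p\le\kappa\min_j\|t_j-h\|_p$, and the contrasts are required to be bounded and independent of $n$.*

Three comments are in order.

- The warped contrast gives $\kappa_2(M)=1$. Thus penalization matches pairwise comparisons on all lists, up to a constant, if and only if $p=2$.
- The exponent is discontinuous. It tends to $1/2$ as $p\to1$ or $p\to\infty$, and equals 1 at both endpoints.
- The lower bounds use responses in $\{-1,1\}$, and do not extend to every fixed noise law. With independent Gaussian noise of known variance, for example, a Hermite polynomial in $Y-t(U)$ estimates $\|t-h\|_4^4$ without bias.

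We do not know whether $\delta$ can be removed, and we make no claim of optimality for the remainder terms.

In density estimation, (2) is the minimization of an average score, with a scoring rule that may be tailored to the list. In total variation, the best factor over all selection rules is 3 [6]. For scores it is unbounded.

**Corollary 1.** *For selection among $M$ densities in total variation, the best factor of a penalization rule, in the worst case over sample spaces, lists and sampling distributions, is of order $\ln M$.*

## 4. An example with projection estimators

We return to the two rules of [7], where the candidates are computed from the sample used for selection. Take $d=M2^M$, and label the intervals by the pairs $(i,\omega)\in\{1,\dots,M\}\times\{-1,1\}^M$. For $1\le m\le M$, let $S_m$ be the space of step functions which vanish when $i=m$ and do not depend on $\omega_m$. Unlike the models of [7], these are not nested.

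Let $\hat h_m$ and $\hat h_{m\wedge m'}$ minimize $\gamma_n$ over $S_m$ and $S_m\cap S_{m'}$. Given numbers $V_n(m)\ge0$ tending to 0, the GL method minimizes $A(m)+V_n(m)$, where
$$A(m)=\max_{m'}\big(\|\hat h_{m'}-\hat h_{m\wedge m'}\|_p-V_n(m')\big)_+.$$
Factors are defined by (3), with $\hat h_m$ in place of $t_j$.

**Theorem 3.** *Let $1\le p\le\infty$. For this collection the GL method has factor 3. No rule $\hat m=\arg\min_mF_{n,m}(\hat h_m)$, with measurable $F_{n,m}$ and ties going to the smallest index, has a factor smaller than $M^\theta/2$.*

Since $\gamma_n(\hat h_m)=-\|\hat h_m\|_2^2$, this covers the warped contrast with any penalty depending on $n$, $m$ and $\hat h_m$.

## 5. Proofs of the main results

We write $H=\ln M\ge1$.

**5.1. A key result.** A *network* consists of:

- a strongly connected directed graph $(V,E)$, with $2\le|V|\le M$ and $E\subset\{(x,y):x\ne y\}$;
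- weights $\lambda_e>0$ on $E$ which are *balanced*, that is $\sum_y\lambda_{xy}=\sum_y\lambda_{yx}$ for all $x$;
- a positive probability $\nu$ on $E$.

For $e=(x,y)$ and a function $\phi$ on $V$, set
$$r_e=\sqrt{\frac{\nu_e}{\lambda_e}},\qquad \mu(x)=\frac12\sum_{e\ni x}\nu_e,\qquad \nabla\phi(e)=\frac{\phi(x)-\phi(y)}{r_e},$$
$$L\phi(x)=\frac1{\mu(x)}\sum_y\lambda_{xy}(\phi(x)-\phi(y)).$$
Norms and scalar products on $V$ and $E$ refer to the probabilities $\mu$ and $\nu$. The adjoint of $\nabla$ is
$$\nabla^*v(x)=\mu(x)^{-1}\sum_y(\lambda_{xy}r_{xy}v_{xy}-\lambda_{yx}r_{yx}v_{yx}).$$
The operators $P_s=e^{-sL}$ and $R_s=(\mathrm{Id}+sL)^{-1}=\int_0^\infty s^{-1}e^{-u/s}P_u\,du$ are Markov and preserve $\mu$. As $L$ is invertible on centered functions, we can define
$$\Pi=\nabla L^{-1}\nabla^*,\qquad \Pi v(e)=\sum_{e'}\Pi(e,e')v(e').$$
Reversing all edges replaces $L$ and $\Pi$ by their adjoints. For $e=(x,y)$ and $e'=(x',y')$,
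$$\nu_e\Pi(e,e')=\sqrt{\nu_e\nu_{e'}}\,T(e,e'),\qquad T(e,e')=\sqrt{\lambda_e\lambda_{e'}}\,(\phi(x)-\phi(y)), \tag{6}$$
where $\mu L\phi=\mathbf 1_{x'}-\mathbf 1_{y'}$. The matrix $T$ does not depend on $\nu$.

Because the weights are balanced, every convex $\Phi$ with subgradient $\Phi'$ satisfies
$$\langle L\phi,\Phi'(\phi)\rangle=\sum_{(x,y)\in E}\lambda_{xy}\big[\Phi(\phi(y))-\Phi(\phi(x))-\Phi'(\phi(x))(\phi(y)-\phi(x))\big], \tag{7}$$
and all the terms are nonnegative. In particular $\langle L\phi,\phi\rangle=\|\nabla\phi\|_2^2/2$, so that $\|\Pi v\|_2\le2\|v\|_2$.

For a finite-dimensional normed space $B$, let
$$\Theta(B)=\sup\int\|\Pi v\|_B\,d\nu,$$
where the supremum is over networks with $\min_e\nu_e\ge1/(2M^2)$ and maps $v$ from $E$ to the unit ball of $B$. Reversal shows that $\Theta(B^*)=\Theta(B)$.

**Proposition 4.** *Let $z_1,\dots,z_M$ be distinct points of $B$, and $0<\epsilon<1/(2\Theta(B))$. There are affine functions $\ell_j$ on $B$ such that*
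$$\ell_j(z)>\ell_k(z)\quad\text{whenever } j\ne k\text{ and }\|z-z_k\|\le\epsilon\|z_j-z_k\|. \tag{8}$$
*Consequently, if $j$ minimizes $\ell_j(z)$, then $\|z_j-z_k\|\le\|z-z_k\|/\epsilon$ for all $k$.*

**Proof.** Let $(\mathbf e_j)$ be the canonical basis of $\mathbb R^M$. For $j\ne k$, consider the compact convex set
$$\{(\mathbf e_j-\mathbf e_k)\otimes(z,1):\ \|z-z_k\|\le\epsilon\|z_j-z_k\|\}\subset(B\times\mathbb R)^M.$$
If 0 is not in the convex hull of the union of these sets, strict separation gives (8).

Otherwise there are $\lambda_{jk}\ge0$, not all zero, and vectors $u_{jk}$ with $\|u_{jk}\|\le\epsilon\|z_j-z_k\|$, such that for every $j$
$$\sum_k\lambda_{jk}(z_k+u_{jk},1)=\sum_k\lambda_{kj}(z_j+u_{kj},1).$$
Thus $\lambda$ is balanced, and
$$\sum_k\lambda_{jk}(z_j-z_k)=\sum_k(\lambda_{jk}u_{jk}-\lambda_{kj}u_{kj}). \tag{9}$$
Restrict to a nontrivial connected component $(V,E)$ of the support of $\lambda$. It is strongly connected, by balance. Scale $\lambda$ so that $\sum_E\lambda_{jk}\|z_j-z_k\|^2=1/2$, and put
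$$\nu_{jk}=\lambda_{jk}\|z_j-z_k\|^2+\frac1{2|E|}.$$
Then $r_{jk}\ge\|z_j-z_k\|$, so $\|\nabla z\|\le1$, and $v=u/r$ satisfies $\|v\|\le\epsilon$. Equation (9) reads $Lz=\nabla^*v$, hence $\nabla z=\Pi v$. We reach the contradiction
$$\frac12=\int\|\nabla z\|^2d\nu\le\int\|\Pi v\|\,d\nu\le\epsilon\,\Theta(B).\qquad\square$$

**5.2. Proof of Theorem 1.** We need the following lemma.

**Lemma 5.** *In any network:*

*(a) There are numbers $I_e\ge0$ with $\int I\,d\nu\le2H$ such that, for all $F$, $s>0$ and $e=(x,y)$,*
$$|\nabla R_sF(e)|^2\le\frac{I_e}s\big(R_s(F^2)(x)+R_s(F^2)(y)\big).$$

*(b) The numbers $J_e=\sum_{e'}|\Pi(e,e')|$ satisfy $\|J\|_1\le8H$ and $\|J\|_2\le16H$.*

**Proof.** Write $P_sF(x)=\sum_zk_s(x,z)F(z)\mu(z)$. For $e=(x,y)$, set
$$i_e(s)=\sum_z\mu(z)\frac{|\nabla k_s(\cdot,z)(e)|^2}{k_s(x,z)+k_s(y,z)},\qquad I_e=\int_0^\infty i_e(s)\,ds.$$
For fixed $z$, the probability density $\phi_s=k_s(\cdot,z)$ solves $\partial_s\phi_s=-L\phi_s$. Its entropy $\int\phi_s\ln\phi_s\,d\mu$ decreases from $\ln(1/\mu(z))$ to 0. We apply (7) with $\Phi(u)=u\ln u$, together with $b\ln(b/a)-b+a\ge(a-b)^2/(2(a+b))$. Integrating in $s$ and $z$ gives
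$$\int I\,d\nu\le2\sum_z\mu(z)\ln\frac1{\mu(z)}\le2H.$$
By the Cauchy-Schwarz inequality, $|\nabla P_uF(e)|^2\le i_e(u)\big(P_u(F^2)(x)+P_u(F^2)(y)\big)$. A second application, with respect to $s^{-1}e^{-u/s}du$, proves (a).

On centered functions, $L^{-1}=2\int_0^\infty P_sP_s\,ds$. Therefore
$$\Pi(e,e')=2\nu_{e'}\int_0^\infty\sum_z\mu(z)\,\nabla k_s(\cdot,z)(e)\,\nabla k_s(z,\cdot)(e')\,ds.$$
Since $\sum_e\nu_e(k_s(x,z)+k_s(y,z))=2$, the Cauchy-Schwarz inequality gives
$$\int_0^\infty\sum_z\mu(z)\|\nabla k_s(\cdot,z)\|_1^2\,ds\le2\int I\,d\nu\le4H.$$
By reversal, the same bound holds for $k_s(z,\cdot)$. Hence $\|J\|_1\le8H$.

By (6), this says that $\sqrt\nu^{\top}|T|\sqrt\nu\le8H$, where $|T|$ is the matrix of absolute values. This holds for every probability $\nu$, by continuity. Given nonnegative unit vectors $\alpha,\beta$, the choice $\nu=(\alpha^2+\beta^2)/2$ gives $\alpha^\top|T|\beta\le16H$. So $|T|$ has operator norm at most $16H$. For the original $\nu$ we have $\sqrt\nu J=|T|\sqrt\nu$, which proves (b). $\square$

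Lemma 5(b) gives $\Theta(B)\le8H$ for every $B$. Apply Proposition 4 to the points $a(t_j)\in\mathbb R^\Psi$, with $\epsilon=1/(17H)$. Up to multiplying the $\ell_j$ by a positive constant, (8) is equivalent to (4). For $i=1,2$ and every $k$, we thus have
$$\rho\|t_{\hat\jmath^{(i)}}-t_k\|\le|a(t_{\hat\jmath^{(i)}})-a(t_k)|\le k_i|\hat a-a(t_k)|\le k_i(\|h-t_k\|+\Delta_n).$$
The triangle inequality ends the proof. $\square$

**5.3. Proof of Theorem 2: upper bounds.** Constants denoted by $C$ depend only on the exponents involved ($a$, $A$, $\delta$, $q$), and never on $M$ or on the network.

*5.3.1. Notations and preliminary lemmas.* Fix $e=(x,y)$. Apply (7) to $\Phi(u)=(u-\phi(x))_+$ and to $\Phi(u)=(\phi(x)-u)_+$, with $\Phi'(\phi(x))=0$, and keep only the term indexed by $e$. This gives
$$\lambda_e|\phi(x)-\phi(y)|\le\|L\phi\|_1. \tag{10}$$
Using (10) in (6), for the network and for its reversal, we obtain
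$$\nu_e|\Pi(e,e')|\le2\min\Big(\nu_e\frac{r_{e'}}{r_e},\ \nu_{e'}\frac{r_e}{r_{e'}}\Big). \tag{11}$$
Define
$$\Gamma\phi(x)=\frac1{\mu(x)}\sum_y\lambda_{xy}(\phi(x)-\phi(y))^2=\big(2\phi L\phi-L(\phi^2)\big)(x).$$
For $v:E\to[-1;1]$, set $\sigma=\|v\|_2^2$ and
$$\phi_s=sR_s\nabla^*v,\qquad W_s=\Gamma\phi_s+\frac{\phi_s^2}s,\qquad Z_s=R_sW_s+\frac{\phi_s^2}s.$$
Thus $\phi_s/s+L\phi_s=\nabla^*v$.

**Lemma 6.** *(a) We have $\int W_s\,d\mu\le4\sigma$, and $\int Z_s^a\,d\mu\le C\sigma$ for every even integer $a\ge2$.*

*(b) If $\tau\ge2s$ and $s\ge2I_er_e^2$, then*
$$|\nabla(\phi_\tau-\phi_s)(e)|^2\le16I_e\sum_{x\in e}R_s(W_s+W_\tau)(x).$$

**Lemma 7.** *Let $\delta,A,r_0>0$ and $w=1+I$. If $\min_e\nu_e\ge1/(2M^2)$ and $|v|\le1$, then*
$$\nu\big\{e:\ r_0\le r_e\le M^2r_0,\ \ |\Pi v(e)|>CH^\delta\sqrt{w_e}\big\}\le CH^{-A}\sigma.$$

*5.3.2. Main part of the proof.* Let $2<q<\infty$ and $\theta=1/2-1/q$. We show that, for all $d$,
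$$\Theta(\ell_q^d)\le CH^{\theta+\delta}. \tag{12}$$
For $j\in\mathbb Z$, define
$$E_j=\{e:M^{2j}\le r_e<M^{2j+2}\},\qquad E_j^0=E_j\cap\{J\le H^2\},\qquad \mathcal S_jv=\mathbf 1_{E_j^0}\,w^{-1/2}\,\Pi v.$$
The operator $\mathcal S_j$ has norm at most 2 from $L^2(\nu)$ to $L^2(w\nu)$. If $|v|\le1$, then $|\mathcal S_jv|^{q+1}w\le H^{2q+2}$ everywhere. Lemma 7 with $A=2q+2$ therefore gives
$$\int|\mathcal S_jv|^{q+1}w\,d\nu\le4(CH^\delta)^{q-1}\sigma+C\sigma.$$

We use the following form of the Marcinkiewicz theorem [18]. Let $1<q_0<q<q_1<\infty$. If a linear operator satisfies $\|\mathcal S\mathbf 1_F\|_{q_i}\le K\nu(F)^{1/q_i}$ for $i=0,1$ and all sets $F$, then its $L^q$ norm is at most $C(q_0,q,q_1)K$. With $q_0=2$ and $q_1=q+1$, we get for every real $v$
$$\int_{E_j^0}|w^{-\theta}\Pi v|^q\,d\nu\le CH^{\delta q}\int|v|^q\,d\nu.$$
Summing over coordinates extends this inequality to $\ell_q^d$-valued $v$.

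Now let $\|v(e)\|\le1$ for all $e$, and put $v_j=v\mathbf 1_{E_{j-1}\cup E_j\cup E_{j+1}}$. Let $q'$ be the conjugate exponent of $q$. Since $\theta q'\le1$, the Hölder and Jensen inequalities give
$$\sum_j\int_{E_j^0}\|\Pi v_j\|\,d\nu\le CH^\delta\|w^\theta\|_{q'}\le CH^\delta(1+2H)^\theta.$$
If $e\in E_j$, $e'\in E_{j'}$ and $|j-j'|\ge2$, then $r_e$ and $r_{e'}$ differ by a factor at least $M^2$. By (11) and $|E|\le M^2$,
$$\sum_j\int_{E_j}\|\Pi(v-v_j)\|\,d\nu\le4.$$
Finally, $\int_{\{J>H^2\}}\|\Pi v\|\,d\nu\le\|J\|_2^2/H^2\le256$. This proves (12).

By duality, (12) also holds for $\ell_{q'}^d$, and clearly $\Theta(\ell_2^d)\le2$. The step functions of Section 3.1 form a space $B$ isometric to $\ell_p^d$. Proposition 4, applied to the $\bar t_j$, gives for all $k$
$$\tfrac12\|t_{\hat\jmath}-t_k\|_p\le CH^{\theta+\delta}\|\hat h-\bar t_k\|_p\le CH^{\theta+\delta}\big(\|h-t_k\|_p+\|\hat h-\bar h\|_p\big).$$
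This proves (i). For a fixed list, $\|\hat h-\bar h\|_p$ and $\Delta_n$ tend to 0 in mean, and our contrasts are bounded and independent of $n$. With Theorem 1, this gives the upper bounds in (ii) and (iii). $\square$

*5.3.3. Proof of Lemma 6.* (a) Write $\phi=\phi_s$, and $\phi^*(e)=\max_{x\in e}|\phi(x)|$. By (7) with $\Phi(u)=u^a/a$ and Taylor's formula, there is $c_a>0$ such that
$$\langle L\phi,\phi^{a-1}\rangle\ge c_a\int|\nabla\phi|^2(\phi^*)^{a-2}d\nu.$$
On the other hand,
$$\langle v,\nabla(\phi^{a-1})\rangle\le(a-1)\int|v||\nabla\phi|(\phi^*)^{a-2}d\nu\le\int\big(c_a|\nabla\phi|^2+Cv^2\big)(\phi^*)^{a-2}d\nu.$$
Test the equation $\phi/s+L\phi=\nabla^*v$ against $\phi^{a-1}$. Since $\|\phi^*\|_a^a\le2\|\phi\|_a^a$, we get $\|\phi\|_a^a\le Cs\|v\|_a^2\|\phi\|_a^{a-2}$. The bound $|v|\le1$ was not used, so for every $v$,
$$\|R_s\nabla^*v\|_a\le Cs^{-1/2}\|v\|_a. \tag{13}$$

Put $\tilde v_{xy}=v_{xy}\phi(y)$ and $Q(x)=\mu(x)^{-1}\sum_y\nu_{xy}v_{xy}^2$. Then
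$$\phi(x)\nabla^*v(x)=\nabla^*\tilde v(x)+\frac1{\mu(x)}\sum_y\nu_{xy}v_{xy}\nabla\phi(x,y)\le\Big(\nabla^*\tilde v+Q+\frac{\Gamma\phi}4\Big)(x).$$
Insert this in $\Gamma\phi=2\phi\nabla^*v-2\phi^2/s-L(\phi^2)$ to obtain
$$\frac{\Gamma\phi}2+\frac{\phi^2}s+\frac{(\mathrm{Id}+sL)(\phi^2)}s\le2\nabla^*\tilde v+2Q.$$
Applying $R_s$ gives $Z_s\le4R_s\nabla^*\tilde v+4R_sQ$.

We have $0\le Q\le2$ and $\int Q\,d\mu=\sigma$. As $\nabla^*\tilde v$ is centered, the first bound follows by integration. Two uses of (13) give $\|R_s\nabla^*\tilde v\|_a\le Cs^{-1/2}\|\phi\|_a\le C\|v\|_a$. Since $\|v\|_a^a\le\sigma$, the second bound follows.

(b) Let $\chi=R_s\phi_\tau$ and $\beta=s/\tau\le1/2$. The resolvent identity gives
$$\chi=\frac{\phi_\tau-\phi_s}{1-\beta},\qquad \phi_\tau-\chi=\frac{\phi_s-\beta\phi_\tau}{1-\beta}.$$
Squaring $\phi_\tau=\chi+sL\chi$ gives $\phi_\tau^2=(\mathrm{Id}+sL)(\chi^2)+s\Gamma\chi+(\phi_\tau-\chi)^2$. Hence
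$$\mathcal V:=R_s(\phi_\tau^2)-\chi^2=R_s\big(s\Gamma\chi+(\phi_\tau-\chi)^2\big)\le8sR_s(W_s+W_\tau).$$
For $e=(x,y)$, Lemma 5(a) with $F=\phi_\tau-\chi(x)$ gives
$$|\nabla\chi(e)|^2\le\frac{I_e}s\big(\mathcal V(x)+\mathcal V(y)+r_e^2|\nabla\chi(e)|^2\big).$$
As $I_er_e^2/s\le1/2$, the last term is absorbed in the left-hand side. $\square$

*5.3.4. Proof of Lemma 7.* Fix integers $D\ge\max(2,5/(2\delta))$ and $a\ge D(A+1)$. Set
$$N=\lceil(12H)^{1/D}\rceil\ge2,\qquad K=N^D,\qquad s_k=2^kr_0^2\quad(0\le k\le K).$$
Repeated division of $[0;K]$ into $N$ equal parts defines a tree of intervals of depth $D$, whose leaves have length 1. We call an interval $[k;l]$ *bad at $x$* if $R_{s_k}W_{s_l}(x)\ge2N^3$.

*Step 1: separated intervals are rarely bad together.* Consider $a$ intervals $[k_i;l_i]$ of the tree, with $k_{i+1}\ge l_i+N$. Put
$$\zeta_i=\min\Big(1,\frac{R_{s_{k_i}}W_{s_{l_i}}}{2N^3}\Big),\qquad F_i=\prod_{j\ge i}\zeta_j.$$
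By Lemma 6(a), $\int\zeta_i\,d\mu\le N^{-2}\sigma$. The inequality $(\mathrm{Id}+s_{k_j}L)\zeta\ge0$ holds for both functions in the minimum defining $\zeta_j$, hence for $\zeta_j$. Since $L\zeta_j$ is centered, it follows that $\|L\zeta_j\|_1\le2\sigma/s_{k_j}$.

Fix $i<a$ and let $\tau=s_{l_i}$. Draw $\xi$ from $\mu$, then $\xi'$ from $R_\tau(\xi,\cdot)$. For $j>i$,
$$\mathbb E|\zeta_j(\xi)-\zeta_j(\xi')|^2=2\tau\langle\zeta_j,R_\tau L\zeta_j\rangle\le4\cdot2^{-N}\sigma.$$
By the Cauchy-Schwarz inequality,
$$\int F_i\,d\mu=\mathbb E[\zeta_i(\xi')F_{i+1}(\xi')]\le\int F_{i+1}R_\tau\zeta_i\,d\mu+2a\,2^{-N/2}\sigma.$$
For $s\le\tau/2$, we have $R_\tau R_s=(\tau R_\tau-sR_s)/(\tau-s)\le2R_\tau$ entrywise. Thus $R_\tau\zeta_i\le\min(1,Z_\tau/N^3)$. Lemma 6(a) gives $\mu(Z_\tau>N)\le CN^{-2a}\sigma$, so
$$\int F_i\,d\mu\le N^{-2}\int F_{i+1}\,d\mu+CN^{-2a}\sigma.$$
By induction, $\int F_1\,d\mu\le CN^{-2a}\sigma$. This bounds the measure of the set where all $a$ intervals are bad.

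*Step 2: exceptional vertices.* Call $x$ exceptional if $Z_{s_k}(x)>N$ for some $k\le K$, or if some node of length at least $N^2$ has $2a$ children bad at $x$. In the second case, $a$ of these children are pairwise non-adjacent, and Step 1 applies to them. There are at most $KN^a$ such configurations. The exceptional vertices therefore have $\mu$-measure at most
$$CKN^{-a}\sigma\le CH^{-A}\sigma.$$
The edges incident to them have $\nu$-measure at most twice as large.

*Step 3: the other edges.* Let $e$ have no exceptional endpoint, and $r_0\le r_e\le M^2r_0$. Let $k_e$ be the smallest $k\le K$ with $s_k\ge2w_er_e^2$, and $k_e=K$ if there is none. Then $s_{k_e}\le4w_er_e^2$. Since $\phi_s^2\le sZ_s$,
$$|\nabla\phi_{s_{k_e}}(e)|\le4\sqrt{Nw_e}. \tag{14}$$

Next, $\Pi v-\nabla\phi_{s_K}=\nabla\chi$ with $L\chi=\phi_{s_K}/s_K$. We have $s_K\ge M^8r_0^2$, so (10) and (13) give
$$|\Pi v(e)-\nabla\phi_{s_K}(e)|\le\frac{r_e}{\nu_e}\cdot\frac C{\sqrt{s_K}}\le C. \tag{15}$$

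For the intermediate scales, start from the root of the tree. Split a node whenever it is bad at an endpoint of $e$ or contains $k_e$ in its interior. Leaves are never split, because $R_{s_k}W_{s_{k+1}}\le2Z_{s_{k+1}}\le2N$ at both endpoints. Each split node has at most $4a$ split children. The process thus ends with at most $CN$ intervals.

Those lying to the right of $k_e$ tile $[k_e;K]$, and none is bad at an endpoint of $e$. For each of them, Lemma 6(b) gives $|\nabla(\phi_{s_l}-\phi_{s_k})(e)|\le CN^{3/2}\sqrt{w_e}$. Adding these bounds to (14) and (15), we obtain
$$|\Pi v(e)|\le CN^{5/2}\sqrt{w_e}\le CH^\delta\sqrt{w_e}.\qquad\square$$

**5.4. Proof of Theorem 2: lower bounds.** For $|h|<1$, let $P_h$ be the law of $(U,Y)$ when $Y\in\{-1,1\}$ and $\mathbb E[Y|U]=h(U)$. Its density $(1+yh(u))/2$ is affine in $h$.

*5.4.1. Preliminary lemmas.* Consider finitely many step functions $h$ on $d$ equal intervals, with rational values in $(-1;1)$. Call *cells* the $2d$ sets $I\times\{y\}$. Choose an integer $n_0\ge1$ such that all the numbers $n_0P_h(c)$, $c$ a cell, are integers, and let $n'=n_0\lfloor n/n_0\rfloor$.

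Let $\xi$ be a random integer vector indexed by the cells. Its first $2d-1$ coordinates are independent and uniform on $\{0,\dots,\lfloor\sqrt n\rfloor\}$, and its sum is $n-n'$. For $n$ large, an *$h$-sample* consists, given $\xi$, of $n'P_h(c)+\xi(c)$ independent uniform points in each cell $c$, listed in uniformly random order.

**Lemma 8.** *For $n$ large, the law of an $h$-sample is at most $C_0P_h^{\otimes n}$, where $C_0$ does not depend on $n$.*

**Proof.** The two laws coincide given the cell counts. The count vector of an $h$-sample is uniform on at least $n^{(2d-1)/2}$ values, all within $O(\sqrt n)$ of $(nP_h(c))_c$. By Stirling's formula, each has multinomial probability at least a constant times $n^{-(2d-1)/2}$. $\square$

**Lemma 9.** *Consider a simple undirected graph with at most $M$ vertices and at least one edge. Let $t_j$ be indexed by its vertices, and $h_{jk}$ by the ordered pairs of neighbours. Assume that they are step functions on equal intervals, with rational values, and that for some $\alpha,\beta>0$,*
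$$\|t_j-t_l\|_p\ge\alpha\ \ (\text{all } j\ne l),\qquad \|h_{jk}-t_j\|_p\le\beta,\qquad \sum_{k\sim j}h_{jk}=\sum_{k\sim j}h_{kj}\ \ (\text{all } j). \tag{16}$$
*Then $\kappa_p(M)\ge\alpha/\beta-1$. In the setting of Theorem 2(iii), the lower bound is $\alpha/(2\beta)-1$.*

**Proof.** After scaling, all values lie in $(-1/3;1/3)$. By (16), for each cell $c$ the integers $n'P_{h_{jk}}(c)+\xi(c)$ are balanced weights on the ordered pairs $(j,k)$. They are therefore a sum of simple directed cycles. For each cycle of the sum, draw an independent uniform point in $c$ and give it to every pair on the cycle. Each pair $(j,k)$ thus receives an $h_{jk}$-sample $\mathcal Z_{jk}$, and
$$\sum_{(j,k)}\big[\mathrm{crit}(k;\mathcal Z_{jk})-\mathrm{crit}(j;\mathcal Z_{jk})\big]=0.$$
Indeed, the contribution of each point telescopes along its cycle, and the penalties cancel by symmetry.

If the rule selected $j$ on every $\mathcal Z_{jk}$, all the terms would be nonnegative, and those with $k<j$ positive. Hence it fails to do so for at least one pair. By Lemma 8, some pair satisfies
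$$\limsup_nP_{h_{jk}}^{\otimes n}(\hat\jmath\ne j)>0.$$
On this event the loss is at least $\alpha-\beta$, whereas the smallest loss is at most $\beta$. This proves the first claim.

Now consider a rule with a finite factor in the setting of (iii). For each pair, $D_n(h)=\mathbb E_h[\mathrm{crit}(k)-\mathrm{crit}(j)]$ is affine in $h$. By (16), the numbers $D_n(h_{jk})$ sum to zero over the pairs. So one pair has $D_n(h_{jk})\le0$ along a subsequence.

With probability tending to 1, the rule selects $j$ under $P_{t_j}$ and $k$ under $P_{t_k}$. Thus $\gamma_k-\gamma_j$ is not almost surely constant, and the central limit theorem forces $\sqrt nD_n(t_j)\to\infty$. For $h'=2h_{jk}-t_j$, we have $D_n(h')\le-D_n(t_j)$ along the subsequence, so $P_{h'}^{\otimes n}(\hat\jmath=j)\to0$ there. The upper limit of the risk is at least $\alpha-2\beta$, while $\|h'-t_j\|_p\le2\beta$. $\square$

Since every factor is at least 1, it is enough to construct families satisfying (16) for $M$ large.

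*5.4.2. The case $1<p<\infty$.* Let $N=\lfloor\log_2M\rfloor\ge4$, and label $N2^N$ equal intervals by $(i,\omega)\in\{1,\dots,N\}\times\{-1,1\}^N$. For $x,x'\in\{-1,1\}^N$, put
$$(x\otimes x')(i,\omega)=x_i\sum_lx'_l\omega_l.$$
The vertices are the vectors $x$ up to sign, and $t_x=x\otimes x$. The neighbours of $x$ are the vectors $x^i$ obtained by changing the sign of $x_i$.

Two distinct vertices have representatives $x,x'$ which differ on a set $S$ with $1\le|S|\le N/2$. The function $t_x-t_{x'}$ equals $\pm2\sum_{l\notin S}x_l\omega_l$ when $i\in S$, and $\pm2\sum_{l\in S}x_l\omega_l$ otherwise. By Khintchine's inequality we may take
$$\alpha=\tfrac12\max(N^{1/2-1/p},1).$$
If $p\ge2$, let $h_{x,x^i}=x\otimes x^i$ and $\beta=2$. If $p<2$, let $h_{x,x^i}=x^i\otimes x$ and $\beta=2N^{1/2-1/p}$. As $\sum_ix^i=(N-2)x$, both sums in (16) equal $(N-2)t_x$. In both cases $\alpha/\beta=N^\theta/4$.

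*5.4.3. The cases $p=1$ and $p=\infty$.* We use the graphs of Margulis [16]. The matrix $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose freely generate a subgroup of $SL_2(\mathbb Z)$. Reduce them modulo a prime $\ell\in[M^{1/3}/2;M^{1/3}]$, and take the Cayley graph of the group they generate. It is 4-regular and has at most $M$ vertices. A word of length $k$ has entries at most $3^k$ in absolute value, so the girth $g_0$ is at least $\log_3(\ell-1)$.

Give each edge unit resistance; see [15] for the standard facts used below. By Foster's theorem, the effective resistances of the edges sum to the number of vertices minus one. By invariance they take one value per generator, so these two values have sum less than 1. Each is at least $1/4$, since the degree is 4. Hence each is at most $3/4$.

Fix an orientation of the edges, so that flows are vectors indexed by the edges. Let $t_x$ be the unit electric current from $x$ to a fixed root, with $t_x=0$ at the root. It has rational entries. Let $\chi_{xy}$ be the unit flow along the single edge from $x$ to $y$. Then
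$$\sum_{y\sim x}(t_x-t_y)=\sum_{y\sim x}\chi_{xy},$$
because both sides are gradients and have the same divergence. So $h_{xy}=t_x-\chi_{xy}/2$ satisfies the last condition in (16), and $\|h_{xy}-t_x\|_{\ell_1}=1/2$.

For $x\ne z$, the current $t_x-t_z$ is acyclic. It is thus a convex combination of simple paths from $x$ to $z$ which follow its direction, and its $\ell_1$ norm is their mean length. At most one of these paths is shorter than $g_0/2$. By reciprocity and the maximum principle, the current through an edge is at most the effective resistance of that edge. The short path therefore has weight at most $3/4$, and $\|t_x-t_z\|_{\ell_1}\ge g_0/8$.

For $p=1$, we view flows as step functions. For $p=\infty$, we map a flow $\phi$ to the step function $\omega\mapsto\sum_e\phi_e\omega_e$, on intervals labelled by sign vectors. Both maps preserve the $\ell_1$ norm up to a constant multiple, so $\alpha/\beta\ge g_0/4$. Lemma 9 ends the proof of Theorem 2. $\square$

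**5.5. Proof of Corollary 1.** The proof of Theorem 1 applies to densities $t_j$ and observations $Z_i$, with $\psi=\mathrm{sign}(t_j-t_k)$ and $\hat a=(n^{-1}\sum_i\psi(Z_i))_\psi$. The lower bound is that of Theorem 2 for $p=1$, since the total variation distance between $P_h$ and $P_{h'}$ is $\|h-h'\|_1/2$. $\square$

**5.6. Proof of Theorem 3.** The orthogonal projection $\pi_m$ onto $S_m$ is a conditional expectation followed by multiplication by an indicator. The $\pi_m$ commute and are contractions of every $L^p$. With $\hat h$ given by (5), we have $\hat h_m=\pi_m\hat h$ and $\hat h_{m\wedge m'}=\pi_{m'}\pi_m\hat h$. For the GL choice $\hat m$ and any $m$,
$$\|\hat h_{\hat m}-\hat h_m\|_p\le A(m)+V_n(\hat m)+A(\hat m)+V_n(m)\le2(A(m)+V_n(m)).$$
Moreover $A(m)\le\|\hat h-\hat h_m\|_p\le\|h-\hat h_m\|_p+\|\hat h-\bar h\|_p$. This gives the factor 3.

For the lower bound, associate with each total order $\prec$ on $\{1,\dots,M\}$ the function
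$$h_\prec(i,\omega)=\frac1M\sum_{l\prec i}\omega_l.$$
Draw an $h_\prec$-sample for each order, with the same vector $\xi$. Then $\hat h=(n'/n)h_\prec+\zeta$, where $\zeta$ does not depend on the order. It follows that $\hat h_m$ depends on $\prec$ only through its restriction to the indices other than $m$.

Among the pairs $(m,\prec)$ which minimize $F_{n,m}(\hat h_m)$, take one with the smallest $m$. The rule then selects $m$ for every order obtained from $\prec$ by moving $m$. Hence it selects the first index for some order, and the last index for another. By Lemma 8, each of these two events has a probability that does not tend to 0 under some $P_{h_\prec}^{\otimes n}$.

Under $P_{h_\prec}$, the estimator $\hat h_m$ converges to $\pi_mh_\prec$, and
$$M(h_\prec-\pi_mh_\prec)(i,\omega)=\mathbf 1_{i=m}\sum_{l\prec m}\omega_l+\mathbf 1_{m\prec i}\,\omega_m.$$
If $m$ is first, the $L^p$ norm of this function lies in $[1/2;1]$. If $m$ is last, the norm is at least $M^\theta/2$ for $p\ge2$, and at most $M^{-\theta}$ for $p<2$. Selecting the last index when $p\ge2$, or the first when $p<2$, therefore costs a factor at least $M^\theta/2$. $\square$

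## References

[1] Aiyer, S.; Mansour, Y.; Moran, S.; Shao, H. A theoretical framework for statistical evaluability of generative models. Preprint, arXiv:2604.05324.

[2] Arlot, S. Choosing a penalty for model selection in heteroscedastic regression. Preprint, arXiv:0812.3141.

[3] Auscher, P.; Coulhon, T.; Duong, X.T.; Hofmann, S. Riesz transform on manifolds and heat kernel regularity. *Ann. Sci. École Norm. Sup.* 37 (2004), 911-957.

[4] Barron, A.; Birgé, L.; Massart, P. Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113 (1999), 301-413.

[5] Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42 (2006), 273-325.

[6] Bousquet, O.; Kane, D.; Moran, S. The optimal approximation factor in density estimation. *Proceedings of COLT* (2019).

[7] Chagny, G. Penalization versus Goldenshluger-Lepski strategies in warped bases regression. *ESAIM Probab. Stat.* 17 (2013), 328-358.

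[8] Devroye, L.; Lugosi, G. Combinatorial methods in density estimation. *Springer, New York*, 2001.

[9] Goldenshluger, A. A universal procedure for aggregating estimators. *Ann. Statist.* 37 (2009), 542-568.

[10] Goldenshluger, A.; Lepski, O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39 (2011), 1608-1632.

[11] Gurel-Gurevich, O.; Nachmias, A.; Sachdeva, S. A tight bound on localization of electrical flows. Preprint, 2026.

[12] John, F.; Nirenberg, L. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14 (1961), 415-426.

[13] Kerkyacharian, G.; Picard, D. Regression in random design and warped wavelets. *Bernoulli* 10 (2004), 1053-1105.

[14] Lacour, C.; Massart, P.; Rivoirard, V. Is model selection possible for the $\ell_p$-loss? PCO estimation for regression models. Preprint, arXiv:2504.11217.

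[15] Lyons, R.; Peres, Y. Probability on trees and networks. *Cambridge University Press*, 2016.

[16] Margulis, G.A. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica* 2 (1982), 71-78.

[17] Schild, A.; Rao, S.; Srivastava, N. Localization of electrical flows. *Proceedings of SODA* (2018).

[18] Stein, E.M.; Weiss, G. An extension of a theorem of Marcinkiewicz and some of its applications. *J. Math. Mech.* 8 (1959), 263-284.

[19] Yatracos, Y.G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13 (1985), 768-774.
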